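\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}

\title{Implicit Bias of AdamW without Assuming Convergence:\\ A Sharp Learning Rate Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Li proved that if full-batch AdamW with $\beta_1\le\beta_2$ and weight decay $\lambda$ converges, then its limit is a KKT point of the loss on the $\ell_\infty$ ball of radius $1/\lambda$. We remove the convergence assumption and determine exactly when this is possible. For non-increasing, non-summable learning rates $\eta_t$, AdamW approaches the KKT set of every smooth loss from every initialization if and only if either $\beta_1=\beta_2$ and $\eta_t\to0$, or $\beta_1<\beta_2$ and $\eta_t$ asymptotically decays at least as fast as $\prod_{i\le t}(1-\lambda\eta_i)$. For $\eta_t\sim c/(\lambda t)$ the last condition is $c\le1$. For slower schedules such as $t^{-1/2}$ we find the exact worst-case asymptotic norm of the iterates, which is about $7.27/\lambda$ at the default momentum parameters. On convex losses the loss value converges to the constrained minimum under every vanishing schedule in this class, and on strictly convex losses the iterates converge too. We also prove a dimension-free $O(1/t)$ bound for smooth convex losses.
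\end{abstract}

\section{Introduction}

Adam \cite{KB} with decoupled weight decay, or AdamW \cite{LH}, is a standard optimizer for large neural networks. On a loss $L:\R^d\to\R$, its full-batch form starts from $x_0$ and $m_0=v_0=0$, and repeats
\begin{equation}\label{eq:adamw}
\begin{gathered}
g_t=\nabla L(x_{t-1}),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\Delta_t=m_t/\sqrt{v_t},\qquad x_t=(1-\lambda\eta_t)x_{t-1}-\eta_t\Delta_t .
\end{gathered}
\end{equation}
Operations are coordinatewise, and $0/0=0$.

Xie and Li \cite[Theorem 1.1]{XL} identified the problem behind this recursion. Suppose $L$ is continuously differentiable, $\beta_1\le\beta_2<1$, and $\eta_t$ is non-increasing with $\sum_t\eta_t=\infty$. They showed that \emph{if $x_t$ converges}, then its limit lies in the set $\cK$ of KKT points of
\[
\min_{\norm{x}_\infty\le1/\lambda}L(x).
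\]
The hypothesis concerns the trajectory itself, and the theorem gives no information about a run that fails it, as noted in \cite{CWD,LDL}. Later convergence results use a weight decay that shrinks with the horizon \cite{LDL}, or continuous-time and stochastic models with a positive stabilizer in the denominator \cite{WN1,WN2}. They leave the following question open.
\begin{quote}
For which hyperparameters is AdamW guaranteed to approach $\cK$?
\end{quote}

Our main result answers it in the whole range $\beta_1<\sqrt{\beta_2}$, which contains $\beta_1\le\beta_2$.

\begin{theorem}\label{thm:main}
Let $0<\beta_1<\sqrt{\beta_2}<1$ and $\lambda>0$. Let $\eta_t$ be non-increasing with $\lambda\eta_1<1$ and $\sum_t\eta_t=\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $d$, every $L\in C^d(\R^d)$ and every $x_0$, the iterates satisfy $\dist(x_t,\cK)\to0$.
\item[(b)] The same holds for every convex $L\in C^\infty(\R^d)$ with $d\le2$ and every $x_0$.
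\item[(c)] Either $\beta_1=\beta_2$ and $\eta_t\to0$, or $\beta_1<\beta_2$ and
\begin{equation}\label{eq:C}\tag{C}
\lim_{s\to\infty}\ \sup_{t\ge s}\Big(\frac{\eta_t}{\eta_s}-\prod_{i=s+1}^t(1-\lambda\eta_i)\Big)=0 .
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:C} says that late in training, the learning rate shrinks at least as fast as weight decay shrinks the weights. Suppose $\lambda t\eta_t\to c\in(0,\infty)$. As $s\to\infty$ and $t/s\to\theta\in[1,\infty]$, the difference in \eqref{eq:C} tends to $\theta^{-1}-\theta^{-c}$. Hence \eqref{eq:C} holds exactly when $c\le1$. The threshold is $\eta_t=1/(\lambda t)$, including the constant. For every $c>1$ and $\beta_1<\beta_2$, we give a loss on which \emph{no} accumulation point is feasible.

The difficulty is feasibility. When $\beta_1<\beta_2$, a coordinate with a growing gradient receives updates larger than one, and these must be paid for by earlier periods in which the gradient shrank. A limit point depends only on the long-run average of the updates, in which the payment covers the excess. An individual iterate depends on an average discounted by weight decay, which may have forgotten the payment. Condition \eqref{eq:C} describes exactly when it has not.

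\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:warm} we treat convex $C^1$ losses with $\beta_1\le\beta_2$ and any vanishing schedule. The loss converges to the constrained minimum, and under strict convexity the iterates converge to the constrained minimizer (Theorem~\ref{thm:convex}). Theorem~\ref{thm:rate} gives a non-asymptotic convex rate, as asked for in \cite[Section 7]{XL}.
\item In Section~\ref{sec:nonconvex} we prove convergence to $\cK$ for non-convex losses (Theorem~\ref{thm:nonconvex}). The conclusion also holds without \eqref{eq:C} on every run whose second moments do not become exponentially small in $1/\eta_t$.
\item In Section~\ref{sec:sharp} we prove that condition (c) is necessary, and we compute the worst-case asymptotic norm for slowly vanishing schedules (Theorem~\ref{thm:counter}).
\end{enumerate}

\section{Preliminaries and Notations}

The assumptions on $\beta_1,\beta_2,\lambda$ and $\eta_t$ in the first two sentences of Theorem~\ref{thm:main} hold throughout.

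\paragraph{Notations:} We write $\cB=\{x:\norm{x}_\infty\le1/\lambda\}$ and $L^*=\min_{\cB}L$. A loss is \emph{$H$-smooth} if $\norm{\nabla L(x)-\nabla L(y)}_1\le H\norm{x-y}_\infty$ for all $x,y$. The letter $C$ denotes constants independent of time. Put
\[
\rho=\sqrt{\beta_2},\qquad D=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}=\Big(1+\frac{(\beta_2-\beta_1)^2}{(1-\beta_2)(\beta_2-\beta_1^2)}\Big)^{1/2}.
\]
Thus $D\ge1$, with equality exactly when $\beta_1=\beta_2$.

\paragraph{KKT points:} The function
\[
G(x)=\norm{\nabla L(x)}_1+\lambda\inner{\nabla L(x)}{x}
\]
is $\lambda$ times the Frank--Wolfe gap. It is nonnegative on $\cB$ but may be negative outside. By \cite[Lemma 3.8]{XL}, $\cK=\{x\in\cB:G(x)=0\}$. For convex $L$, this is the set of minimizers over $\cB$.

\paragraph{Discounted averages:} Define
\[
\gamma_t=\lambda\eta_t,\qquad P_t=\prod_{i=1}^t(1-\gamma_i),\qquad W_t=\frac{\gamma_t}{P_t}=\frac1{P_t}-\frac1{P_{t-1}},\qquad A_T[a]=P_T\sum_{t=1}^TW_ta_t .
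\]
The recursion $f_t=(1-\gamma_t)f_{t-1}+\gamma_ta_t$ has solution $f_T=P_Tf_0+A_T[a]$. In particular,
\begin{equation}\label{eq:unroll}
\lambda x_T=P_T\lambda x_0-A_T[\Delta].
\end{equation}
The weights $P_TW_t$ are at most $\gamma_t$ and sum to $1-P_T$. Since $P_T\to0$, we have $A_T[a]\to0$ whenever $a_t\to0$. We also use \emph{Abel's inequality}: if $w_1\ge\dots\ge w_T\ge0$ and all partial sums of $a_t$ are at most $K$, then $\sum_{t\le T}w_ta_t\le w_1K$.

\section{Warm Up: Convergence of AdamW on Convex Losses}\label{sec:warm}

We first compare AdamW with the Frank--Wolfe method on $\cB$, following the viewpoint of \cite{XL}. The proofs for this section are in Appendix~\ref{app:warm}.

\subsection{Estimates for the update}

The first two lemmas concern one coordinate driven by an arbitrary scalar sequence $g_1,g_2,\dots$. We set $g_0=0$.

\begin{lemma}\label{lem:sign}
For every $t$, we have $|\Delta_t|\le D$ and
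\[
\big|g_t\Delta_t-|g_t|\big|\le2D\sum_{s=1}^t\rho^{t-s+1}|g_s-g_{s-1}|.
\]
\end{lemma}

The bound $|\Delta_t|\le D$ is standard, and comparisons with the sign of the gradient appear in \cite{ZZC,GV1}. By \eqref{eq:unroll}, every run is bounded:
\begin{equation}\label{eq:bounded}
\lambda\norm{x_t}_\infty\le P_t\lambda\norm{x_0}_\infty+(1-P_t)D,\qquad \norm{x_t-x_{t-1}}_\infty\le C\eta_t .
\end{equation}

The next lemma is a one-step form of the average update bound of Xie and Li \cite[Lemma 4.2]{XL}. Its idea, Cauchy--Schwarz followed by a telescoping logarithm, is theirs.

\begin{lemma}\label{lem:amortized}
Let $\beta_1\le\beta_2$ and $|g_t|\le\Gamma$ for all $t$. Let $t_0$ be the first index with $g_{t_0}\neq0$. For $t\ge t_0$ put
\[
\kappa=\frac{\beta_2-\beta_1}{1-\beta_2},\qquad \bar v_t=(1-\beta_1)\sum_{s=1}^t\beta_1^{t-s}v_s,\qquad \Phi_t=\frac{\kappa}{2(1-\beta_1)}\log\frac{\bar v_t}{\Gamma^2}\le0 .
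\]
Then $|\Delta_t|-1\le\Phi_t-\Phi_{t-1}$ for $t>t_0$, and for every $T$,
\begin{equation}\label{eq:K}
\sum_{t=1}^T(|\Delta_t|-1)\le K:=\frac\kappa2+\frac{\kappa}{2(1-\beta_1)}\log\frac{\Gamma^2}{(1-\beta_1)(1-\beta_2)g_{t_0}^2}.
\end{equation}
\end{lemma}

If all $g_t$ vanish, the inequality in \eqref{eq:K} holds with $K=0$. For a run on a $C^1$ loss the gradients are bounded by \eqref{eq:bounded}, and $K$ denotes the largest of these constants over the coordinates.

\begin{lemma}[Approximate descent]\label{lem:descent}
Let $L\in C^1$ and $\eta_t\to0$. Put $E_t=\sum_j\big|g_{t,j}\Delta_{t,j}-|g_{t,j}|\big|$, and define $\xi_t$ by
\begin{equation}\label{eq:descent}
L(x_t)-L(x_{t-1})=-\eta_tG(x_{t-1})+\eta_t\xi_t .
\end{equation}
Then $E_t\to0$ and $\xi_t\to0$. If $L$ is $H$-smooth and $x_0\in\cB$, then
\[
|\xi_t|\le2D\rho^t\norm{g_1}_1+4D^2H\sum_{s=1}^t\rho^{t-s}\eta_s .
\]
\end{lemma}

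\subsection{Convex setting: every vanishing schedule}

For convex $L$, \eqref{eq:descent} gives $\limsup L(x_t)\le L^*$. This is only half of convergence, because iterates outside $\cB$ can have loss below $L^*$. For the other half, we show that the gradient comes close to its value at a constrained minimizer and then stays close.

\begin{theorem}\label{thm:convex}
Let $\beta_1\le\beta_2$ and $\eta_t\to0$. Let $L$ be convex and $C^1$, and let $x^*\in\cK$. For every $x_0$,
\[
L(x_t)\to L^*,\qquad \nabla L(x_t)\to\nabla L(x^*),\qquad \dist\Big(\frac{\sum_{t\le T}\eta_tx_{t-1}}{\sum_{t\le T}\eta_t},\ \cK\Big)\to0 .
\]
If $L$ is strictly convex, then $x_t\to x^*$.
\end{theorem}

With the Frank--Wolfe schedule, AdamW attains the order $H/(\lambda^2T)$ that \cite[Theorem 3.5]{XL} proves for normalized steepest descent with weight decay.

\begin{theorem}\label{thm:rate}
Let $\beta_1\le\beta_2$, $x_0\in\cB$ and $\eta_t=\frac{2}{\lambda(t+2)}$. If $L$ is convex and $H$-smooth, then for all $T\ge1$,
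\[
L(x_T)-L^*\le\frac1{(1-\rho)^2}\Big(\frac{16D^2H}{\lambda^2(T+2)}+\frac{4D\norm{\nabla L(x_0)}_1}{\lambda(T+1)(T+2)}\Big).
\]
The average $\hat x_T=\frac1T\sum_{t=1}^Tx_t$ satisfies $\lambda\norm{\hat x_T}_\infty\le1+2K/T$ and $L(\hat x_T)-L^*\le O(\log T/T)$.
\end{theorem}

In both theorems, asymptotic feasibility for general convex losses is stated for averages. Theorem~\ref{thm:counter} shows that it can fail for the last iterate.

\section{Implicit Bias of AdamW on Non-convex Losses}\label{sec:nonconvex}

We now prove that (c) implies (a) in Theorem~\ref{thm:main}. The main step is the following feasibility lemma. The proofs for this section are in Appendix~\ref{app:nonconvex}.

\begin{lemma}\label{lem:feasible}
Let $L\in C^1$, $\beta_1\le\beta_2$ and $\eta_t\to0$. Assume at least one of the following:
\begin{enumerate}
\item[(i)] $\beta_1=\beta_2$;
\item[(ii)] the schedule satisfies \eqref{eq:C};
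\item[(iii)] $\eta_t\log v_{t,j}\to0$ for every coordinate $j$.
\end{enumerate}
Then $\limsup_t\lambda\norm{x_t}_\infty\le1$.
\end{lemma}

To see where \eqref{eq:C} comes from, take $\gamma_t=1/(t+1)$. Then $W_t=1$, so \eqref{eq:unroll} weights all past updates equally and \eqref{eq:K} gives feasibility. By Abel's inequality the same is true whenever $W_t$ is non-increasing. Condition \eqref{eq:C} makes $W_t$ nearly non-increasing on the window that carries most of the weight of $A_T$. A shortfall in the updates before this window could still be spent inside it. We control this by showing that \eqref{eq:C} also forces $t\eta_t$ to be bounded.

Case (iii) extends the constant learning rate bound \cite[Lemma 4.3]{XL} to vanishing schedules. It covers every polynomially decaying schedule if no second moment falls below an inverse polynomial in $t$.

\begin{theorem}[Non-convex, KKT]\label{thm:nonconvex}
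Under the hypotheses of Lemma~\ref{lem:feasible},
\[
\frac{\sum_{t\le T}\eta_t\dist(x_{t-1},\cK)}{\sum_{t\le T}\eta_t}\to0 .
\]
Suppose also that $L(\cK)$ has empty interior, which is always the case for $L\in C^d(\R^d)$. Then $L(x_t)$ converges and $\dist(x_t,\cK)\to0$. If $\cK$ is finite, then $x_t$ converges to a point of $\cK$.
\end{theorem}

Given feasibility, this follows from \eqref{eq:descent} by the Lyapunov and Sard argument familiar from stochastic approximation \cite{BHS,DDKL}. We give a direct proof.

\section{Sharpness of the Conditions}\label{sec:sharp}

The proofs of the next three statements are in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:counter}
Let $\eta_t\to0$. In each case below, there are a convex $L\in C^\infty(\R^d)$ with Lipschitz gradient and an initialization $x_0$ with the stated behavior.
\begin{enumerate}
\item If $\beta_1<\beta_2$ and \eqref{eq:C} fails, then $\limsup_t\lambda\norm{x_t}_\infty>1$, with $d=2$.
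\item If $\beta_1<\beta_2$ and $\lambda t\eta_t\to c\in(1,\infty)$, then $\liminf_t\lambda\norm{x_t}_\infty>1$, with $d=3$.
\item If $\beta_1<\beta_2$ and $t\eta_t\to\infty$, then $\lambda\norm{x_t}_\infty\to D$, with $d$ depending only on $\beta_1,\beta_2$.
\item If $\beta_1>\beta_2$, then $\lambda x_t\to(D,-1)$, with $d=2$.
\end{enumerate}
\end{theorem}

By \eqref{eq:bounded}, the constant $D$ in parts 3 and 4 is the largest possible. For $(\beta_1,\beta_2)=(0.9,0.999)$ it is about $7.27$. Part 4 complements the example in \cite[Appendix B.3]{XL}, which uses a constant learning rate and specially chosen $m_0,v_0$. Here $m_0=v_0=0$ and the vanishing schedule is arbitrary.

\subsection{Prescribing the growth rate of the gradient}

If a positive gradient is multiplied by $e^u$ at every step, with $u>\log\rho$, then the update tends to
\[
h(u)=\frac{1-\beta_1}{1-\beta_1e^{-u}}\sqrt{\frac{1-\beta_2e^{-2u}}{1-\beta_2}} .
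\]
Put $u^*=\log(\beta_2/\beta_1)$, which exceeds $\log\rho$. Direct computation gives
\begin{equation}\label{eq:h}
h(0)=1,\qquad h'(0)=\frac{\beta_2-\beta_1}{(1-\beta_1)(1-\beta_2)},\qquad h(u^*)=D .
\end{equation}

All four examples come from one lemma, which realizes a prescribed pattern of growth rates on a fixed convex loss. Call $\Sigma\subset\mathbb N$ \emph{negligible} if $A_T[\mathbf 1_\Sigma]\to0$.

\begin{lemma}\label{lem:realize}
Let $\eta_t\to0$. For $j=1,\dots,n$, let $(u_{t,j})_{t\ge1}$ take finitely many values, all larger than $\log\rho$. Suppose that $\sup_T\sum_{t\le T}u_{t,j}<\infty$ and that the switching set $\{t\ge2:u_{t,j}\neq u_{t-1,j}\}$ is negligible. Then there are a convex $L\in C^\infty(\R^n\times\R)$ with Lipschitz gradient and a number $z_0$ such that the iterates $x_t=(y_t,z_t)$ started at $(0,z_0)$ satisfy
\[
\lambda z_T\to-1,\qquad \lambda y_{T,j}=A_T[h(u_{\cdot,j})]+o(1)\quad(j=1,\dots,n).
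\]
\end{lemma}

The coordinate $z$ decreases strictly and serves as a clock. Between consecutive values of $z$ we place a smooth convex ramp, tilted slightly so that it changes the $y$-gradient by the required amount.

\subsection{Non-vanishing schedules and proof of Theorem~\ref{thm:main}}

Adam with a constant learning rate is known to have cycles on quadratics \cite{BW}. To complete the classification we need a non-convergence statement for every non-vanishing schedule.

\begin{lemma}\label{lem:nonvanishing}
If $\inf_t\eta_t>0$, there are a strictly convex $L\in C^\infty(\R)$ with $\cK=\{0\}$ and an initialization for which $x_t\not\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:C} forces $\eta_t\to0$: if $\eta_t\to\eta_\infty>0$, the term $t=s+1$ tends to $\lambda\eta_\infty$. So (c) implies (a) by Theorem~\ref{thm:nonconvex}. Clearly (a) implies (b). If (c) fails and $\eta_t\not\to0$, Lemma~\ref{lem:nonvanishing} contradicts (b). If (c) fails and $\eta_t\to0$, part 1 or part 4 of Theorem~\ref{thm:counter} contradicts (b).
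\end{proof}

\section{Related Work}

\paragraph{Convergence of AdamW:} The closest work is \cite{XL}, whose algorithm and constrained problem we use unchanged. Li, Dong and Lin \cite{LDL} bound the $\ell_1$ gradient norm of stochastic AdamW with horizon-dependent hyperparameters, including a small weight decay. Wang and Ning \cite{WN1} prove convergence of continuous-time AdamW for small weight decay, a positive stabilizer and a strictly positive second-moment field, under conditions on the critical points. They also review the results of Su et al.\ on unstable equilibria of the continuous-time system. In \cite{WN2} they treat stochastic iterates whose momentum parameters tend to one. These results concern stationary points of $L$ or equilibria of a stabilized system, whereas ours concern $\cK$ at fixed $\beta_1,\beta_2,\lambda$. The counterexamples in \cite{RKK,HM} use losses that change over time. Ours use one fixed convex loss.

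\paragraph{Weight Decay and Frank--Wolfe:} For Lion and Muon with weight decay, KKT guarantees are known \cite{Lion,Muon,SW}. Their updates lie in the unit ball, so feasibility is automatic, as in our case $\beta_1=\beta_2$. The recursion behind Theorem~\ref{thm:rate} is the usual one for Frank--Wolfe with an inexact oracle \cite{Jaggi}. Even exact Frank--Wolfe iterates need not converge on smooth convex problems \cite{BCP}, which motivates measuring the distance to $\cK$. Rescaling by $P_t$ to trade weight decay for a modified learning rate is an idea of Li and Arora \cite{LA}, who used it for scale-invariant losses.

\paragraph{Implicit Bias and the Schedule:} Without weight decay, Adam has an $\ell_\infty$ margin bias on separable data under suitably decaying schedules \cite{ZZC,GV1}. Gronich and Vardi \cite{GV2} show, in continuous time, that this bias changes on homogeneous models when the schedule decays slowly. In their setting the parameters diverge and the rescaled second moments freeze. In ours the parameters are bounded, and the threshold compares the schedule with the weight decay.

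\section{Discussion and Future Works}

As in \cite{XL}, we study exact gradients with no stabilizer and no bias correction. The counterexamples are worst-case: the loss is tailored to the schedule and the initialization. By Lemma~\ref{lem:feasible}(iii), every counterexample with $\beta_1<\beta_2$ and $\eta_t\to0$ must make some second moment exponentially small in $1/\eta_t$ infinitely often. We do not claim that this happens in typical training. We leave open whether \eqref{eq:C} can be relaxed for analytic losses or for almost every initialization.

\section{Conclusions}

The convergence assumption in the theorem of Xie and Li can be dropped for all smooth losses exactly under condition (c) of Theorem~\ref{thm:main}. For strictly convex losses and $\beta_1\le\beta_2$, it can be dropped exactly when the learning rate vanishes. When $\beta_1<\beta_2$ and the learning rate vanishes with $t\eta_t\to\infty$, the smallest ball about the origin that attracts every run has radius $D/\lambda$.

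\appendix

\section{Omitted Proofs in Section~\ref{sec:warm}}\label{app:warm}

\subsection{Proofs of the update estimates}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
By Cauchy--Schwarz,
\[
m_t^2\le(1-\beta_1)^2\sum_{i=0}^{t-1}(\beta_1^2/\beta_2)^i\sum_{i=0}^{t-1}\beta_2^ig_{t-i}^2\le D^2v_t .
\]
So $|\Delta_t|\le D$, and $m_t=\sqrt{v_t}\Delta_t$ even when $v_t=0$. Hence
\[
\big|g_t\Delta_t-|g_t|\big|=\big||g_t|\Delta_t-g_t\big|\le D\big|\sqrt{v_t}-|g_t|\big|+|m_t-g_t| .
\]
We have $|m_t-g_t|=\beta_1|m_{t-1}-g_t|$ with $\beta_1<\rho$. The Euclidean triangle inequality for the vectors $(\rho\sqrt{v_{t-1}},\sqrt{1-\beta_2}\,g_t)$ and $(\rho|g_t|,\sqrt{1-\beta_2}\,g_t)$ gives $\big|\sqrt{v_t}-|g_t|\big|\le\rho\big|\sqrt{v_{t-1}}-|g_t|\big|$. Thus both $e_t=|m_t-g_t|$ and $e_t=\big|\sqrt{v_t}-|g_t|\big|$ satisfy $e_0=0$ and $e_t\le\rho(e_{t-1}+|g_t-g_{t-1}|)$. Unroll this and use $1+D\le2D$.
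\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amortized}]
Set $\bar v_t=0$ for $t<t_0$, so that $\bar v_t=\beta_1\bar v_{t-1}+(1-\beta_1)v_t$ for all $t$. By Cauchy--Schwarz and $(1-\beta_2)g_s^2=v_s-\beta_2v_{s-1}$,
\[
m_t^2\le(1-\beta_1)\sum_{s=1}^t\beta_1^{t-s}g_s^2=\frac{\bar v_t-\beta_2\bar v_{t-1}}{1-\beta_2}=v_t+\kappa(v_t-\bar v_{t-1}).
\]
For $t\ge t_0$ this gives
\[
|\Delta_t|-1\le\frac{\Delta_t^2-1}{2}\le\frac\kappa2\Big(1-\frac{\bar v_{t-1}}{v_t}\Big).
\]
At $t=t_0$ the right side is $\kappa/2$. For $t>t_0$, concavity of the logarithm gives
\[
1-\frac{\bar v_{t-1}}{v_t}\le\log\frac{v_t}{\bar v_{t-1}}\le\frac1{1-\beta_1}\log\frac{\bar v_t}{\bar v_{t-1}},
\]
which proves the one-step bound. Since $\Delta_t=0$ for $t<t_0$ and $\Phi_T\le0$, every partial sum is at most $\kappa/2-\Phi_{t_0}=K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Summing Lemma~\ref{lem:sign} over the coordinates gives
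\[
E_t\le2D\rho^t\norm{g_1}_1+2D\sum_{s=1}^{t-1}\rho^{t-s}\norm{\nabla L(x_s)-\nabla L(x_{s-1})}_1 .
\]
Let $R_t=L(x_t)-L(x_{t-1})-\inner{g_t}{x_t-x_{t-1}}$. Since $x_t-x_{t-1}=-\eta_t(\Delta_t+\lambda x_{t-1})$, we have $\xi_t=\norm{g_t}_1-\inner{g_t}{\Delta_t}+R_t/\eta_t$. Therefore $|\xi_t|\le E_t+|R_t|/\eta_t$. Both terms tend to zero, by \eqref{eq:bounded} and uniform continuity of $\nabla L$ on bounded sets.

If $x_0\in\cB$, then $\lambda\norm{x_t}_\infty\le D$ and $\norm{x_t-x_{t-1}}_\infty\le2D\eta_t$. For $H$-smooth $L$, the gradient differences above are then at most $2DH\eta_s$, and $|R_t|\le2D^2H\eta_t^2$. This gives the last claim.
\end{proof}

\subsection{Proofs for the convex setting}

For convex $L$, $x^*\in\cK$ and any $x\in\R^d$, we have $\lambda(L(x)-L^*)\le\lambda\inner{\nabla L(x)}{x-x^*}\le G(x)$. By \eqref{eq:descent}, $f_t=L(x_t)-L^*$ satisfies $f_t\le(1-\gamma_t)f_{t-1}+\eta_t\xi_t$. Hence
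\begin{equation}\label{eq:f}
f_T\le P_Tf_0+A_T[\xi]/\lambda .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By \eqref{eq:f}, $\limsup f_t\le0$. Let $\bar x_T$ be the weighted average in the statement. Summing \eqref{eq:adamw} gives
\[
\lambda\sum_{t\le T}\eta_tx_{t-1}=x_0-x_T-\sum_{t\le T}\eta_t\Delta_t .
\]
By \eqref{eq:K} and Abel's inequality, $\sum_{t\le T}\eta_t|\Delta_{t,j}|\le\sum_{t\le T}\eta_t+\eta_1K$. So every accumulation point of the bounded sequence $\bar x_T$ lies in $\cB$. By Jensen's inequality its loss is at most $L^*$. Thus $\dist(\bar x_T,\cK)\to0$.

Put $\mu=\nabla L(x^*)$. Using $G(x^*)=0$, define
\[
\ell(x)=\inner{\mu}{x-x^*}=\inner\mu x+\norm\mu_1/\lambda,\qquad B(x)=L(x)-L^*-\ell(x)\ge0 .
\]
The affine function $\ell$ is nonnegative on $\cB$. Hence $\liminf\ell(\bar x_T)\ge0$, and so $\limsup\ell(x_t)\ge0$.

Every zero of $B$ minimizes $B$, so $\nabla L=\mu$ there. By compactness, along any bounded sequence,
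\begin{equation}\label{eq:bregman}
B(x)\to0\quad\text{implies}\quad\nabla L(x)\to\mu .
\end{equation}
We can therefore fix $\delta>0$ such that $B(x_{t-1})\le2\delta$ implies $|g_{t,j}-\mu_j|\le|\mu_j|/2$ for all $j$ with $\mu_j\neq0$.

For all large $t$ we have $f_{t-1}\le\delta$ and $2E_t\le\lambda\delta$. Take such a $t$ with $\ell(x_{t-1})\ge-\delta$; arbitrarily large ones exist. Then $B(x_{t-1})\le2\delta$. For $\mu_j\neq0$, the entry $g_{t,j}$ has the sign of $\mu_j$ and at least half its size. It follows that $\big|\inner\mu{\Delta_t}-\norm\mu_1\big|\le2E_t$, and
\[
\ell(x_t)=(1-\gamma_t)\ell(x_{t-1})+\eta_t\big(\norm\mu_1-\inner\mu{\Delta_t}\big)\ge(1-\gamma_t)\ell(x_{t-1})-2\eta_tE_t\ge-\delta .
\]
By induction these inequalities hold at all later times. Since $E_t\to0$, unrolling the first one gives $\liminf\ell(x_t)\ge0$.

Now $B(x_t)+\ell(x_t)=f_t$, with $B\ge0$ and $\limsup f_t\le0$. Hence $B(x_t)$, $\ell(x_t)$ and $f_t$ all tend to zero. By \eqref{eq:bregman}, $\nabla L(x_t)\to\mu$. If $L$ is strictly convex, $x^*$ is the only zero of $B$, so $x_t\to x^*$.
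\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here $P_t=\frac2{(t+1)(t+2)}$ and $W_t=t+1$. We have $\eta_s\le(t-s+1)\eta_t$ for $s\le t$, and $\sum_{i\ge0}(i+1)\rho^i=(1-\rho)^{-2}$. So Lemma~\ref{lem:descent} gives
\[
|\xi_t|\le2D\rho^t\norm{g_1}_1+\frac{4D^2H\eta_t}{(1-\rho)^2}.
\]
Also $f_0\le G(x_0)/\lambda\le2D\norm{g_1}_1/\lambda$. Substituting into \eqref{eq:f},
\[
f_T\le P_T\Big(\frac{2D\norm{g_1}_1}\lambda\sum_{t\ge0}(t+1)\rho^t+\frac{8D^2HT}{\lambda^2(1-\rho)^2}\Big).
\]
This proves the first bound. Averaging it and using convexity gives the bound on $L(\hat x_T)$.

Fix $j$ and put $a_s=|\Delta_{s,j}|-1$. By \eqref{eq:unroll}, $\lambda|x_{t,j}|-1\le A_t[a]$. By Abel's inequality and \eqref{eq:K},
\[
\sum_{t=1}^TA_t[a]=\sum_{s=1}^Ta_sW_s\sum_{t=s}^TP_t=\sum_{s=1}^T2\Big(1-\frac{s+1}{T+2}\Big)a_s\le2K .
\]
Dividing by $T$ gives the bound on $\norm{\hat x_T}_\infty$.
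\end{proof}

\section{Omitted Proofs in Section~\ref{sec:nonconvex}}\label{app:nonconvex}

\subsection{Proof of asymptotic feasibility}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Fix a coordinate $j$ and put $a_t=|\Delta_{t,j}|-1$. Then $|a_t|\le D$, and the partial sums $S_t=\sum_{i\le t}a_i$ satisfy $-t\le S_t\le K$. By \eqref{eq:unroll} it suffices to prove $\limsup_TA_T[a]\le0$.

\emph{Case (i).} Here $D=1$, so $a_t\le0$.

\emph{Case (ii).} By \eqref{eq:C},
\[
\omega_s:=\sup_{t\ge i\ge s}\Big(\frac{\gamma_t}{\gamma_i}-\frac{P_t}{P_i}\Big)\to0 .
\]
We first show that $M:=\sup_tt\gamma_t$ is finite. Choose $s_0$ with $\omega_{s_0}\le0.1$ and $\gamma_{s_0}\le0.05$. Let $s_{k+1}$ be the largest $t$ with $\sum_{s_k<i\le t}\gamma_i\le1$. At $t=s_{k+1}$ this sum is at least $0.95$, so
\[
\gamma_{s_{k+1}}/\gamma_{s_k}\le e^{-0.95}+0.1<1/2 .
\]
For $s_k<t\le s_{k+1}$, monotonicity gives $t-s_k\le1/\gamma_t$. Therefore
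\[
t-s_0\le\frac1{\gamma_t}+\sum_{i=1}^k\frac1{\gamma_{s_i}}\le\frac3{\gamma_t},
\]
and $M<\infty$.

Now fix $\theta\in(0,1)$. Let $s=s(T)\le T$ be the smallest index with $P_T\ge\theta P_s$. Then $s\to\infty$ as $T\to\infty$, and $P_T<\theta P_{s-1}$ for large $T$. The times $t<s$ contribute at most $DP_T/P_{s-1}\le D\theta$ to $A_T[a]$. For $s\le i\le t\le T$,
\[
\frac{W_t}{W_i}=\frac{\gamma_t}{\gamma_i}\cdot\frac{P_i}{P_t}\le1+\omega_s\frac{P_i}{P_t}\le1+\frac{\omega_s}\theta .
\]
So the non-increasing sequence $\widetilde W_t=\min_{s\le i\le t}W_i$ satisfies $0\le W_t-\widetilde W_t\le(\omega_s/\theta)W_t$. Since $S_t-S_{s-1}\le K+s$, Abel's inequality gives $\sum_{t=s}^T\widetilde W_ta_t\le W_s(K+s)$. Finally, $P_TW_s\le\theta\gamma_s/(1-\gamma_s)$. Together,
\[
A_T[a]\le D\theta+\frac{D\omega_s}\theta+\frac{\theta\gamma_s(K+s)}{1-\gamma_s}.
\]
Thus $\limsup_TA_T[a]\le(D+M)\theta$. Let $\theta\to0$.

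\emph{Case (iii).} Since $(1-\beta_1)v_{t,j}\le\bar v_t\le\Gamma^2$, we have $\gamma_t\Phi_t\to0$. Monotonicity of $\gamma_t$ gives $W_t-W_{t-1}\le\gamma_tW_t\le\gamma_{t-1}W_t$. By Lemma~\ref{lem:amortized} and summation by parts,
\begin{align*}
\sum_{t=t_0+1}^TW_ta_t&\le W_T\Phi_T-W_{t_0}\Phi_{t_0}+\sum_{t=t_0+1}^T(W_t-W_{t-1})|\Phi_{t-1}|\\
&\le C+\sum_{t=t_0+1}^TW_t\,\gamma_{t-1}|\Phi_{t-1}| .
\end{align*}
After multiplication by $P_T$, the right side tends to zero. So does the contribution of the times $t\le t_0$.
\end{proof}

\subsection{Proof of convergence to the KKT set}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
The iterates are bounded, and by Lemma~\ref{lem:feasible} all accumulation points lie in $\cB$. Hence $\liminf G(x_t)\ge0$. Since $G>0$ on $\cB\setminus\cK$, for each $\varepsilon>0$ there is $\delta>0$ such that $G(x_t)\ge\delta$ for all large $t$ with $\dist(x_t,\cK)\ge\varepsilon$. Summing \eqref{eq:descent} gives $\sum_{t\le T}\eta_tG(x_{t-1})=o(\sum_{t\le T}\eta_t)$. So the times with $\dist(x_{t-1},\cK)\ge\varepsilon$ carry a vanishing fraction of $\sum_{t\le T}\eta_t$. This proves the first claim.

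Suppose $L(\cK)$ has empty interior. If $L(x_t)$ does not converge, choose $b\notin L(\cK)$ strictly between its lower and upper limits. Then $L(x_{t-1})\le b<L(x_t)$ for infinitely many $t$. Along a subsequence of these times, $x_{t-1}$ tends to some $x\in\cB$, and $L(x)=b$ because the steps vanish. Thus $G(x)>0$. By \eqref{eq:descent}, $L(x_t)<L(x_{t-1})$ late in the subsequence, a contradiction.

Next suppose that an accumulation point $x$ has $G(x)>0$. Choose $r,\delta>0$ with $G\ge2\delta$ on the $\ell_\infty$ ball of radius $2r$ about $x$, and let $C$ be the constant in \eqref{eq:bounded}. Take a large $s$ with $\norm{x_s-x}_\infty\le r$. Since $\eta_i\to0$ and $\sum\eta_i=\infty$, there is $t>s$ with $r/(2C)\le\sum_{s<i\le t}\eta_i\le r/C$. Then $x_s,\dots,x_t$ stay in the ball, and \eqref{eq:descent} gives $L(x_t)\le L(x_s)-\delta r/(2C)$. As $s$ can be arbitrarily large, this contradicts convergence of the loss. Hence $\dist(x_t,\cK)\to0$. If $\cK$ is finite, the vanishing steps force convergence to one of its points.

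Finally, $x\in\cK$ implies $\partial_jL(x)=0$ whenever $|x_j|<1/\lambda$. So $x$ is a vertex of $\cB$ or a critical point of $L$ restricted to the relative interior of a face. Sard's theorem states that the critical values of a real $C^k$ function on an open subset of $\R^k$ have measure zero. There are finitely many faces, so $L(\cK)$ has measure zero when $L\in C^d(\R^d)$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Construction of the convex loss}

Finite unions of negligible sets are negligible. If $\Sigma$ is negligible, so is $\Sigma+1$, because $W_{t+1}\le W_t/(1-\gamma_1)$. If $\sum_{t\in\Sigma}\gamma_t<\infty$, then $\Sigma$ is negligible by dominated convergence.

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
We first specify the gradients and compute the iterates they produce. We then construct a loss with these gradients at these iterates.

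\emph{Step 1: the coordinates $y$.} Put $\sigma_t=\sqrt{\gamma_t}+t^{-1/2}$, which tends to zero, and
\[
a_{t,j}=\exp\sum_{s=1}^t(u_{s,j}-\sigma_s),\qquad b_{t,j}=a_{t,j}\,\mathbf 1[\gamma_t\ge\gamma_1t^{-3}].
\]
Let $y_t$ and $\Delta_t$ be generated from $y_0=0$ by the gradients $-b_t$. Then $\norm{y_t}_\infty\le D/\lambda$. Fix $j$ and omit it from the notation. We have
\begin{equation}\label{eq:ratio}
-\Delta_t=\frac{(1-\beta_1)\sum_{i=0}^{t-1}\beta_1^i\,b_{t-i}/a_t}{\big((1-\beta_2)\sum_{i=0}^{t-1}\beta_2^i\,(b_{t-i}/a_t)^2\big)^{1/2}} .
\end{equation}
Choose $r$ with $\rho<r<\min_te^{u_t}$. Then $a_s/a_{s-1}\ge r$ for all large $s$, so $0\le b_{t-i}/a_t\le Cr^{-i}$. Since $\beta_1<r$ and $\beta_2<r^2$, both sums in \eqref{eq:ratio} have geometrically small tails, uniformly in $t$.

Fix $N$, and let $\Sigma$ be the switching set. The set
\[
\Sigma_N=\{t:\gamma_t<t^{-2}\}\cup\bigcup_{i=0}^N(\Sigma+i)
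\]
is negligible. For large $t\notin\Sigma_N$ and $0\le i\le N$, we have $u_{t-i}=u_t$ and $\gamma_{t-i}\ge t^{-2}\ge\gamma_1(t-i)^{-3}$. Hence $b_{t-i}/a_t=e^{-iu_t}(1+o(1))$, and the denominator of \eqref{eq:ratio} is at least $\sqrt{1-\beta_2}$. Given $\varepsilon>0$, we can thus choose $N$ so that $|\Delta_t+h(u_t)|\le\varepsilon$ for all large $t\notin\Sigma_N$. At the remaining times this difference is bounded. By \eqref{eq:unroll}, $\lambda y_T=A_T[h(u)]+o(1)$.

\emph{Step 2: the gradient increments.} Return to vector notation, and put
\[
\alpha_t=\norm{b_{t+1}-b_t}_1^{1/2},\qquad p_t=(b_{t+1}-b_t)/\alpha_t,
\]
with $p_t=0$ if $\alpha_t=0$. Then $\norm{p_t}_1=\alpha_t$. Since the partial sums of $u_{t,j}$ are bounded above, $b_t\to0$ and
\[
\alpha_t\le C\exp\Big(-\frac12\sum_{s\le t}\sqrt{\gamma_s}-\frac12\sqrt t\Big).
\]
Moreover, $\alpha_t=0$ unless $\gamma_t\ge\gamma_1(t+1)^{-3}$, and $\log(1/P_t)=O(\sum_{s\le t}\gamma_s)=o(\sum_{s\le t}\sqrt{\gamma_s})$. Therefore
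\begin{equation}\label{eq:flat}
\sum_{t\ge1}\alpha_t(\gamma_tP_t)^{-k}<\infty\qquad\text{for every }k\ge0 .
\end{equation}

\emph{Step 3: the clock $z$.} Let $z_t$ and $\Delta_t^z$ be generated from $z_0$ by the gradients $q_t=1+\sum_{s\ge t}\alpha_s$. The constants in this step do not depend on $z_0$. With $q_0=0$, \eqref{eq:flat} gives $|q_s-q_{s-1}|\le CP_s^2$. Since $\gamma_t\to0$, we also have $P_s^2\le C\rho^{-(t-s)/2}P_t^2$ for $s\le t$. As $q_t\ge1$, Lemma~\ref{lem:sign} yields $|\Delta_t^z-1|\le C_0P_t^2$ for some $C_0$.

Put $w_t=\lambda z_t+1$, so that $w_t=(1-\gamma_t)w_{t-1}-\gamma_t(\Delta_t^z-1)$. Then
\[
|w_t/P_t-w_0|\le C_0\sum_s\gamma_sP_s\le C_0\sum_s(P_{s-1}-P_s)=C_0 .
\]
In particular $\lambda z_t\to-1$. If $w_0\ge2C_0$, then for all $t\ge1$,
\[
w_{t-1}-w_t=\gamma_t(w_{t-1}+\Delta_t^z-1)\ge\gamma_tP_t(w_0-2C_0).
\]
By \eqref{eq:flat}, we can fix $M>0$ such that $r_t:=M\gamma_tP_t\ge D\alpha_t/\lambda$ for all $t$. We then take $z_0$ so large that $z_{t-1}-z_t\ge4r_t$ for all $t\ge1$.

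\emph{Step 4: the loss.} Let $\psi\in C^\infty(\R)$ be convex, with $\psi=0$ on $(-\infty,-1]$ and $\psi'=1$ on $[1,\infty)$. Put $\zeta_s=(z_{s-1}+z_s)/2$ and
\[
L(y,z)=z+\sum_{s\ge1}\alpha_sr_s\,\psi\Big(\frac{z-\zeta_s+\inner{p_s}y}{r_s}\Big).
\]
Each term is convex. The $s$th term is $O(\alpha_s)$ on bounded sets, and its derivatives of order $k\ge1$ are $O(\alpha_sr_s^{1-k})$ on all of $\R^{n+1}$. By \eqref{eq:flat}, $L$ is convex and $C^\infty$ with bounded Hessian.

Consider the point $(y_{t-1},z_{t-1})$. We have $|\inner{p_s}{y_{t-1}}|\le D\alpha_s/\lambda\le r_s$. Also $z_{t-1}-\zeta_s\ge2r_s$ for $s\ge t$, and $z_{t-1}-\zeta_s\le-2r_s$ for $s<t$. So $\psi'$ equals $1$ in the terms $s\ge t$ and $0$ in the others. Hence
\[
\nabla_yL=\sum_{s\ge t}(b_{s+1}-b_s)=-b_t,\qquad \partial_zL=1+\sum_{s\ge t}\alpha_s=q_t .
\]
By induction, $(y_t,z_t)$ is the AdamW trajectory on $L$.
\end{proof}

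\subsection{The four counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In each part we choose growth rates and apply Lemma~\ref{lem:realize}.

\emph{Part 1.} Since \eqref{eq:C} fails, there are $\delta\in(0,1)$ and pairs $s_k<t_k$ with $s_k\to\infty$ and
\[
\gamma_{t_k}/\gamma_{s_k}\ge P_{t_k}/P_{s_k}+\delta .
\]
Pass to a subsequence with $t_{k-1}<s_k$, $\sum_k\gamma_{s_k}<\infty$ and $P_{s_k}/P_{t_{k-1}}\to0$. Write $(s,t)$ for one pair. The displayed inequality and $\gamma_t\le\gamma_s$ imply
\[
\gamma_t\ge\delta\gamma_s,\qquad W_t\ge(1+\delta)W_s,\qquad (t-s)\gamma_s\ge1-P_t/P_s\ge\delta .
\]
Put $\theta=\delta/8$ and $N=\lfloor\theta/\gamma_s\rfloor$. The integer intervals $I^-=(s,s+N]$ and $I^+=(t-N,t]$ are disjoint subsets of $(s,t]$. Over at most $N$ steps after time $s$, the product $P$ is multiplied by at least $1-\theta$. As $\gamma_i$ is non-increasing,
\[
W_i\le W_s/(1-\theta)\quad(i\in I^-),\qquad W_i\ge(1-\theta)W_t\quad(i\in I^+).
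\]
Let $V^\pm=P_t\sum_{i\in I^\pm}W_i$ and $\nu=\big((1+\delta)(1-\theta)^2\big)^{-1}<1$. For all late pairs,
\[
V^-\le\nu V^+,\qquad V^+\ge(1-\theta)N\gamma_t\ge\delta\theta/2 .
\]
By \eqref{eq:h}, $h'(0)>0$. So we can fix $\varepsilon\in(0,-\log\rho)$ with $h(-\varepsilon)<1$ and
\[
\tau:=(h(\varepsilon)-1)-\nu(1-h(-\varepsilon))>0 .
\]
Take $n=1$. Set $u_i=-\varepsilon$ on every $I^-$, $u_i=\varepsilon$ on every $I^+$, and $u_i=0$ elsewhere. The partial sums are nonpositive. Each pair has at most four switching times, so $\gamma_i$ is summable over the switching set. At time $t_k$, the earlier pairs have total weight at most $P_{t_k}/P_{t_{k-1}}\to0$. Hence
\[
\lambda y_{t_k}=1+V^+(h(\varepsilon)-1)-V^-(1-h(-\varepsilon))+o(1)\ge1+\tau\delta\theta/2-o(1).
\]

\emph{Part 2.} Since $c>1$, we have $3^c-2^c>2^c-1$. So for some $\varepsilon\in(0,-\log\rho)$,
\[
\tau:=(3^c-2^c)(h(\varepsilon)-1)-(2^c-1)(1-h(-\varepsilon))>0 .
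\]
Take $n=2$. For $k\ge0$ with $k\equiv j\pmod2$, set $u_{t,j}=-\varepsilon$ on $(3^k,2\cdot3^k]$ and $u_{t,j}=\varepsilon$ on $(2\cdot3^k,3^{k+1}]$. Set $u_{t,j}=0$ elsewhere. The partial sums are nonpositive, and $\gamma_t$ is summable over the switching times.

For each fixed positive integer $i$, we have $P_s/P_{is}\to i^c$ as $s\to\infty$. Since $W_t$ telescopes, for $k\equiv j$,
\[
\sum_{3^k<t\le3^{k+1}}W_t\big(h(u_{t,j})-1\big)=\frac{\tau+o(1)}{P_{3^k}} .
\]
This is positive for all but finitely many $k$. For $T\in(3^{k+1},3^{k+2}]$ and $j\equiv k$, we have $u_{t,j}=0$ on $(3^{k+1},T]$. Therefore
\[
\lambda y_{T,j}\ge1+\tau P_T/P_{3^k}-o(1)\ge1+9^{-c}\tau-o(1).
\]

\emph{Part 3.} Here $u^*>0$. Put $u_0=\frac12\log\rho<0$. Choose $R>1$ close to $1$, and then $n$ large, so that
\[
(u^*-u_0)\frac{R^2-1}{1-R^{-n}}<-u_0 .
\]
Set $u_{t,j}=u^*$ if $R^k<t\le R^{k+2}$ for some $k\ge0$ with $k\equiv j\pmod n$. Set $u_{t,j}=u_0$ otherwise. The number of $t\le T$ with $u_{t,j}=u^*$ is at most $\frac{R^2-1}{1-R^{-n}}T+O(\log T)$, so the partial sums are bounded above.

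Since $t\gamma_t\to\infty$, we have $P_T/P_{\lfloor T/R\rfloor}\to0$. Thus all but $o(1)$ of the weight of $A_T$ lies in $(T/R,T]$. This interval contains a bounded number of switching times, each of weight $o(1)$, so the switching sets are negligible. If $R^{k+1}<T\le R^{k+2}$ and $j\equiv k\pmod n$, then $u_{t,j}=u^*$ on all of $(T/R,T]$. Hence $\lambda y_{T,j}=D+o(1)$. With \eqref{eq:bounded}, this gives $\lambda\norm{x_T}_\infty\to D$.

\emph{Part 4.} Here $u^*<0$, so we may take $n=1$ and $u_t=u^*$ for all $t$. Then $\lambda y_T\to h(u^*)=D$.
\end{proof}

\subsection{Proof for non-vanishing schedules}

\begin{proof}[Proof of Lemma~\ref{lem:nonvanishing}]
Consider first the loss $x^2/2$, run from time $2$ with an arbitrary state $(x_2,m_2,v_2)\in\R^2\times(0,\infty)$. We claim that the set $Z$ of states for which $x_t\to0$ has measure zero.

On such a run, $m_t\to0$ and $v_t\to0$. For $t\ge3$,
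\[
\eta_tm_t=\sqrt{v_t}\big((1-\gamma_t)x_{t-1}-x_t\big),\qquad (1-\beta_1)x_t=m_{t+1}-\beta_1m_t .
\]
Put $M_t=\sup_{s\ge t}|x_s|$. Since $\inf\eta_t>0$, these identities give $|x_t|\le o(1)M_{t-1}$, and hence $M_t\le o(1)M_{t-1}$. So $x_t$ decays faster than every geometric sequence.

Let $J=\beta_1\beta_2(1-\gamma_1)$. Then $Z\subset\bigcup_{N\ge1}Z_N$, where $Z_N$ is the Borel set of states with $|x_t|\le N(J/2)^t$, $|m_t|\le N$ and $v_t\le N$ for all $t\ge2$. One step first updates $(m,v)$ with $x$ fixed, and then $x$ with $(m,v)$ fixed. It is therefore a smooth injective map with Jacobian determinant $\beta_1\beta_2(1-\gamma_t)\ge J$. Comparing volumes at time $t$ gives
\[
J^{t-2}\operatorname{vol}(Z_N)\le4N^3(J/2)^t .
\]
Letting $t\to\infty$ proves the claim.

It remains to reach a state outside $Z$ from $m_0=v_0=0$. Consider the open set of triples with $g_1>g_2>x_0>2D/(\lambda P_2)$. The map $(x_0,g_1,g_2)\mapsto(x_2,m_2,v_2)$ has Jacobian determinant
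\[
2P_2(1-\beta_1)(1-\beta_2)(\beta_1g_2-\beta_2g_1),
\]
which is not identically zero there. Its image thus contains an open set, and we can fix a triple whose image is outside $Z$.

By \eqref{eq:unroll} and $|\Delta_t|\le D$, all of $x_0,x_1,x_2$ exceed $D/\lambda$. The update rule then gives $x_0>x_1>x_2$, and $|x_t|\le x_2$ for all $t\ge2$. Since $g_1>g_2>x_2$, there is a smooth strictly increasing function $L'$ with $L'(x)=x$ for $x\le x_2$, $L'(x_1)=g_2$ and $L'(x_0)=g_1$. Its antiderivative $L$ is strictly convex and has $\cK=\{0\}$. From time $2$ on, AdamW on $L$ follows the quadratic run from a state outside $Z$. Hence $x_t\not\to0$.
\end{proof}

\end{document}
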